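# Controlled Descent With Multiple Antennas: The Array Gain That a Few Timer Reports Can Buy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The controlled descent algorithm (CDA) of Adhikary and Mehta sets every transmit power in over-the-air federated learning from one timer-based report, sent by the weakest device. We ask how much array gain a server with $A$ antennas can obtain from $J$ further reports, when its beam must also serve the devices it never hears from. For $K\ge\max\{A,J\}$ equally loaded devices in Rayleigh fading, we prove that the optimal gain is within absolute constant factors of $(A-1)\ln(1+J/(A-1))$, whatever the value of $K$. The expression is asymptotically exact when $J$ grows and $J/A$ tends to zero or infinity. The converse covers all adaptive timer protocols, even with reports of infinite precision. For arbitrary unknown gradient norms and path losses, we give a polynomial-time protocol with the order-optimal gain $\Theta(\min\{J,A\})$. It yields a fading-averaged convergence guarantee for CDA that needs neither bounded gradients nor a number of reports that grows with $K$.**

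***Index Terms*—Federated learning, over-the-air computation, max-min beamforming, timer scheme, feedback overhead, converse.**

## I. Introduction

In over-the-air federated learning, the devices transmit their gradients simultaneously and the channel adds them up. Adhikary and Mehta [1] assign each device a *metric*, which is its channel amplitude divided by its gradient norm. Their algorithm, CDA, needs only the smallest metric. A timer scheme [2] delivers it in one report, however many devices there are. The price is a noise term that grows as the inverse square of that metric. In Rayleigh fading, this term has an infinite mean.

An antenna array at the server is the natural remedy, and [1] leaves this extension open. However, a good beam must avoid a deep fade at every device. This seems to require every channel, which would forfeit the low overhead of CDA. Earlier approaches to choosing such a beam fall into four groups.

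- *Full Channel Knowledge [3]–[6]:* The problem is equivalent to max-min multicast beamforming, which is NP-hard [3]. Numerical methods for over-the-air aggregation appear in [4] and [5]. Ball's complex plank theorem [6] implies a gain of at least $A-1$ (see Section II). All $K$ channels are used.
- *Antenna Selection [7]:* Picking the best antenna takes $A$ reports, but its gain is only about $\ln A$.
- *Partial Feedback [8]–[10]:* The iteration in [8] steers the beam toward the weakest user. In [9], every user feeds back a few bits. In [10], the number of users that must report is studied for the sum rate, for which silent users can be left unserved.
- *Superposed Feedback [11]:* The devices send analog feedback simultaneously, and the server computes an approximate beamformer from the sum.

We know of no earlier result that determines the best max-min gain for a given number of reporting devices.

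### A. Contributions

- *Trade-off:* We determine this gain up to absolute constants, and with its leading constant at both extremes. Each report is worth one unit of gain while $J\ll A$. Once $J\gg A$, doubling the number of reports adds only about $(A-1)\ln 2$ to the leading term.
- *Converse:* We show that no adaptive timer protocol does better. Counting feedback bits cannot prove this because the reports are real-valued. A union bound over beams cannot either, because it grows with $K$.
- *Protocol:* For arbitrary gradient norms and path losses, $O(A)$ reports and linear algebra recover a constant fraction of the full-knowledge guarantee of [6].
- *Convergence:* We bound the fading-averaged optimality gap of the resulting multi-antenna CDA.

Table I compares these results with the earlier ones.

**TABLE I.** Overhead and gain (loads and gain are defined in Section II)

| Approach | Reports | Gain | Loads |
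|---|---|---|---|
| Single-antenna CDA [1] | $0$ | $0$ (infinite mean noise) | Any |
| Antenna selection [7] | $A$ | About $\ln A$ | Any |
| Plank theorem [6] | $K$ | At least $A-1$ | Any |
| Theorem 3 | $J$ | $\Theta(\min\{J,A\})$ | Any |
| Theorem 1 | $J$ | $\Theta\big((A-1)\ln(1+\frac{J}{A-1})\big)$ | Equal |

Several of our tools have precedents. Repairing violated constraints in stages, with fresh coordinates, follows Kim and Roche [12]. Adding random constraints one at a time follows Talagrand [13]. Lemma 1 is a Gaussian relative of Busemann's intersection inequality [14]. Estimating a sum with exponential clocks is due to Cohen [15].

### B. Organization and Notations

Section II gives the model. Section III states the trade-off and its converse. Section IV develops the protocols, and Section V applies them to learning. Section VI concludes.

*Notations:* We set $q=A-1$. The law $\mathcal{CN}(0,I_A)$ is denoted by $\mu$, and the uniform probability measure on the unit sphere of $\mathbb C^A$ by $\nu$. The first standard basis vector is $e_1$. For a unit vector $u$,

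$$S_u(\tau)=\{h:|u^Hh|^2<\tau\},\qquad \mathcal C(u,\rho)=\{u':\|u'\|=1,\ 1-|u^Hu'|^2\le\rho\}$$

are its *fade set* and its *cap*. Note that $\mu(S_u(\tau))=1-e^{-\tau}\le\tau$. The letters $c$ and $C$ denote positive absolute constants.

## II. System Model

There are $K$ single-antenna devices and a server with $A$ antennas. The channel of device $k$ is $\sqrt{\Omega_k}\,h_k$, where $\Omega_k$ is its path gain. The vectors $h_k\sim\mu$ are independent across devices and iterations, and independent of the data. Device $k$ knows $\Omega_k$, $h_k$, and its gradient $g_k\in\mathbb R^M$.

We call $\lambda_k=\|g_k\|^2/\Omega_k$ the *load* of device $k$ and put $\Lambda=\sum_k\lambda_k$. Devices with zero load are ignored. For a unit-norm receive beam $u$, the smallest metric $\theta$ is given by

$$\theta^2=\min_k |u^Hh_k|^2/\lambda_k .$$

*Controlled Descent:* Once $u$ is fixed, CDA runs as in [1]. One report reveals $\theta$. Device $k$ then sends $\sqrt{MP_{\max}}\,\theta g_k/(\sqrt{\Omega_k}\,u^Hh_k)$, which respects the peak power $P_{\max}$. With effective learning rate $\eta$ and noise variance $\sigma^2$, the model is updated as

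$$w(n+1)=w(n)-\eta\Big(\frac1K\sum_k g_k+d\Big),\qquad \mathbb E\big[\|d\|^2\,\big|\,\theta\big]=\frac{\sigma^2}{2K^2P_{\max}\theta^2}. \tag{1}$$

Given the gradients and channels, $d$ is zero-mean Gaussian. Thus, the beam should minimize $\mathbb E[1/\theta^2]$.

*Timer Protocols:* A protocol has a bounded number of rounds. In each round:

1. The server may broadcast anything it knows.
2. Each device sets a timer in $[0,\infty]$ as a measurable, possibly randomized, function of what it knows.
3. The device with the smallest finite timer sends a *report*, with ties broken by index. The report reveals its index, channel, load, and timer exactly. If all timers are infinite, the round is *idle*.

After at most $J$ reports, the server outputs a beam $\hat u$. CDA's own report is not counted in $J$.

*Gain:* A protocol has gain $\Lambda/\mathbb E[1/\theta^2]$. Let $X(u)=\min_k|u^Hh_k|^2$. For equal loads, the optimal gain is

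$$\Gamma(A,J,K)=\sup_{\text{protocols}}\ \frac{K}{\mathbb E[1/X(\hat u)]}.$$

*Comment:* For a fixed beam, $\Lambda\theta^2$ is a unit exponential, so the gain is zero. At the other extreme, [6] states that for unit vectors $v_k$ and numbers $t_k\ge0$ with $\sum_k t_k^2=1$, some unit vector $u$ has $|u^Hv_k|\ge t_k$ for all $k$. Taking $t_k^2\propto\lambda_k/\|h_k\|^2$ gives $1/\theta^2\le\sum_k\lambda_k/\|h_k\|^2$, whose mean is $\Lambda/q$.

## III. The Trade-off Between Overhead and Gain

**Theorem 1:** For all $2\le A\le K$ and $2\le J\le K$,

$$c\,q\ln\Big(1+\frac Jq\Big)\le\Gamma(A,J,K)\le C\,q\ln\Big(1+\frac Jq\Big).$$

Furthermore, $\Gamma(A,J,K)/\big(q\ln(1+J/q)\big)\to1$ along every sequence of such triples in which $J\to\infty$ and either $J/q\to0$ or $J/q\to\infty$.

*Proof:* Appendix H derives this from Theorems 2–4 below. ∎

*Interpretation:* The overhead needed for a given gain does not depend on the size of the network. A large gain $\gamma\ll q$ costs $(1+o(1))\gamma$ reports. A gain $\gamma\gg q$ costs $q\,e^{(1+o(1))\gamma/q}$ reports.

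The converse rests on what silence reveals. A silent device shows that its channel avoids some set. With $J$ reports, these sets have average measure at most $J/K$. A beam is unlikely to be good unless they cover most of its fade set. The next lemma shows that they can do so for very few beams, whatever their shape.

**Lemma 1:** Let $f:\mathbb C^A\to[0,1]$ be measurable and $\tau,\epsilon\in(0,1]$. Then

$$\nu\Big\{u:\int_{S_u(\tau)}f\,d\mu\ge\epsilon\,\mu(S_u(\tau))\Big\}\le\Big(\frac{4}{\epsilon^2}\int f\,d\mu\Big)^q .$$

*Proof:* See Appendix B. ∎

**Theorem 2 (Converse):** Let $2\le A\le K$ and $2\le J\le K$.

(a) We have $\Gamma\le CJ$. If $K>2J+2$, then $\Gamma\le (J+1)K/(K-2J-2)$.

(b) If $J/q\to\infty$, then $\Gamma\le(1+o(1))\,q\ln(J/q)$.

*Proof:* See Appendix C. ∎

## IV. Protocols That Attain the Trade-off

### A. Staged Repair

The server can lift a device out of a fade by adding a small vector to its beam. This disturbs the other devices, and a few of them fall into a fade. We make the corrections shrink faster than the safety margins, so that this cascade dies out.

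The procedure starts from a unit vector $b_0$. Antennas that have played no part in forming $b_0$ are *fresh*. Each device has a target amplitude $r_k>0$. Fix $\epsilon\in(0,0.1)$ and $t\ge2$, and put $\kappa=\epsilon/(4t)$.

Let $i_k$ be the least integer $i\ge0$ with $2^{-i}\le r_k$. Device $k$ is *active* in stages $i\ge i_k$, with threshold

$$r_{k,i}=r_k\big(1-\epsilon+\epsilon(3/4)^{i-i_k}\big).$$

Stage $i=0,1,\ldots$ has three steps:

1. Every active device with $|b_i^Hh_k|<r_{k,i}$ is *weak* and reports. Let $y_k$ be a complex number of least modulus with $|b_i^Hh_k+y_k|=r_{k,i}$.
2. The server opens fresh antennas one at a time. It stops when the equations $v^Hh_k=y_k$, for all weak $k$, have a solution of norm at most $\kappa2^{-i}$ supported on the antennas just opened.
3. It takes the minimum-norm solution $v_i$ and sets $b_{i+1}=b_i+v_i$. If no device is weak, $v_i=0$.

The procedure ends when no device would be weak at any later stage. The supports are disjoint, so $1\le\|b_i\|^2\le1+4\kappa^2/3$. Hence, the normalized final beam satisfies

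$$|\hat u^Hh_k|^2\ge(1-3\epsilon)\,r_k^2\quad\text{for all }k. \tag{2}$$

Let $a_k=|b_{i_k}^Hh_k|/\|b_{i_k}\|$ be the amplitude of device $k$ on activation. Define

$$n_0=\#\{k:a_k<r_k\},\qquad n_1=\sum_{k:\,r_k\ge1}r_k^2,\qquad \Pi=\sum_k\min\{1,r_k^4/a_k^4\}.$$

**Lemma 2:** Let the targets be fixed, and suppose that (i) $b_0=e_1$ or (ii) the targets are equal. For $z>0$, put $Z=112\,e^{-t^2/4}\,\Pi+z$. With probability at least $1-2e^{-z/4}$, staged repair needs at most $n_0+Z$ reports and at most $9(n_0+n_1)/\kappa^2+10Z$ fresh antennas. In case (i), the $a_k^2$ are independent unit exponentials.

*Proof:* See Appendix D. ∎

Choosing $r_k^2$ proportional to $\lambda_k$ gives the following result.

**Theorem 3 (Arbitrary Loads):** For all $A,J\ge2$, there is a polynomial-time protocol with at most $J$ reports, and no prior knowledge of the loads at the server, such that

$$\mathbb E[1/\theta^2]\le\Lambda/\Gamma_1(A,J)$$

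for every $K$ and all loads. Here, $\Gamma_1(A,J)\ge c\min\{J,A\}$. If $J\to\infty$ and $J/A\to0$, then $\Gamma_1(A,J)\ge(1-o(1))J$.

*Proof:* See Appendix E. ∎

*Comment:* No guarantee that holds for all $K$ and all loads has a better order. Equal loads limit the gain to $CJ$ by Theorem 2. A single loaded device limits it to $1/\mathbb E[\|h_1\|^{-2}]=q$.

### B. Local Search

When $J\gg A$, there are too few antennas to correct every weak device. Instead, about $J/4$ devices that are weakest on the first antenna report, and the server searches a small cap around $e_1$. The cap is narrow enough that few silent devices can fade. It is also wide enough to contain a good beam, as we now show.

**Lemma 3:** Let $\rho,\epsilon\in(0,1)$, $\tau>0$, $s=K\tau$, and $D=\frac{\rho}{\tau}\exp\big(-\frac{(1+\epsilon)s}{(1-\epsilon)q}\big)$. The probability that no $u\in\mathcal C(e_1,\rho)$ has $X(u)\ge\tau$ is at most

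$$e^{-\epsilon^2s/3}+\frac{s}{\epsilon^{2}}\Big(\frac{e}{\epsilon D}\Big)^q .$$

*Proof:* See Appendix F. ∎

Staged repair then handles the silent devices that do fade.

**Theorem 4:** If $J\le K$ and $J/q\to\infty$, then $\Gamma(A,J,K)\ge(1-o(1))\,q\ln(J/q)$.

*Proof:* See Appendix G. ∎

### C. Implementation Aspects

*1) Rounds:* Empty stages cost nothing. Each device sets its timer to the first stage at which it would be weak under the current beam, so the winner identifies the next nonempty stage. The other weak devices of that stage follow until a round is idle. Both protocols therefore use at most $2J+O(1)$ rounds.

*2) Computation:* Staged repair solves only linear systems. Local search solves a max-min problem over at most $J/2$ channels. We do not claim that this takes time polynomial in $A$.

## V. Convergence of Multi-Antenna CDA

We use the assumptions of [1]. The loss $F$ is $L$-smooth and satisfies $\|\nabla F\|^2\ge2\delta(F-F^*)$ with $\delta>0$. Given $w(n)$, the $g_k$ are independent, with mean $\nabla F(w(n))$ and variance at most $\Psi/m_b$, where $m_b$ is the batch size.

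Let $G(n)=\mathbb E[F(w(n))-F^*]$, where the expectation also covers the fading. Let $\omega$ be the harmonic mean of the signal-to-noise ratios $P_{\max}\Omega_k/\sigma^2$.

**Corollary 1:** Choose the beam in each iteration as in Theorem 3, and put $\chi=1/(2\omega\Gamma_1(A,J))$. If $0<\eta\le1/(L(1+\chi/K))$, then

$$G(n+1)\le(1-\delta\eta)\,G(n)+\frac{L\eta^2\Psi}{2Km_b}(1+\chi).$$

*Proof:* See Appendix I. ∎

*Comments:*

- The case $\chi=0$ is the usual bound for a noiseless channel. Thus, $O(1+1/\omega)$ antennas and reports bring the residual error within a factor of two of that bound, for every $K$.
- With one antenna and a strongly convex loss, (1) gives $G(1)=\infty$ unless all gradients vanish almost surely.

## VI. Conclusion

We found that $J$ timer reports buy a gain of order $(A-1)\ln(1+J/(A-1))$, and that no adaptive timer protocol obtains more. A polynomial-time protocol attains the linear part of this law for arbitrary loads. CDA can therefore use an antenna array while keeping its number of reports independent of $K$.

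The leading constant for $J$ proportional to $A$ remains open, as does an efficient version of local search. Our results are analytical, and we have not optimized the absolute constants. They assume independent Rayleigh fading and error-free, collision-free reports. The converse does not cover superposed feedback such as that of [11].

## Appendix

### A. Preliminaries

**(P1)** If $u\sim\nu$, its projection on a $q$-dimensional complex subspace is uniform on the unit ball, with density $q!/\pi^q$. Hence, $\nu(\mathcal C(u,\rho))=\rho^q$. A coordinate $v_1$ of the projection satisfies $\Pr(|v_1|^2\ge y)\le e^{-qy}$.

**(P2)** For a finite measure $m$ on $\mathbb C^n$ with finite second moments, expanding the determinant gives

$$\int|\det[x_1\cdots x_n]|^2\,dm^{\otimes n}=n!\det\Big(\int xx^H dm\Big).$$

**(P3)** If $u'\in\mathcal C(u,\rho)$ and $\tau'>\tau$, then

$$\mu\big(S_u(\tau)\setminus S_{u'}(\tau')\big)\le\mu(S_u(\tau))\,e^{-(\sqrt{\tau'}-\sqrt\tau)^2/\rho}.$$

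To see this, write $u'=\alpha u+v$ with $|\alpha|\le1$, $v\perp u$, and $\|v\|^2\le\rho$. The event forces $|v^Hh|\ge\sqrt{\tau'}-\sqrt\tau$, and $v^Hh$ is independent of $u^Hh$.

**(P4)** Let $W$ be a sum of adapted $[0,1]$-valued variables whose conditional means add up to at most $m$. The Chernoff bounds give $\Pr(W>(1+\epsilon)m)\le e^{-\epsilon^2m/3}$ for $\epsilon\le1$, and $\Pr(W>2m+z)\le e^{-z}$.

**(P5)** Our protocols reserve two reports for a fallback. On aborting, the server learns the smallest metric on each of the first two antennas and uses the better antenna. Then $\Lambda\theta^2$ equals a variable $Y$ that is, unconditionally, the maximum of two independent unit exponentials. Hence, $\Pr(1/Y>y)\le y^{-2}$. Any abort event of probability $p$ therefore contributes at most $\int_0^\infty\min\{p,y^{-2}\}dy=2\sqrt p$ to $\mathbb E[1/(\Lambda\theta^2)]$.

### B. Proof of Lemma 1

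Write $S_u=S_u(\tau)$, and let $U$ be the set in the lemma. Let $\Delta(x)$ be the Gram determinant of $x_1,\ldots,x_q\in\mathbb C^A$. Consider

$$I=\iint\Delta(x)\prod_{j=1}^q f(x_j)\mathbf 1_{S_u}(x_j)\,d\mu^{\otimes q}(x)\,d\nu(u).$$

By (P1), $\nu\{u:x_1,\ldots,x_q\in S_u\}\le q!\,\tau^q/\Delta(x)$. Hence, $I\le q!\,(\tau\int f d\mu)^q$.

Now fix $u\in U$. Projecting the $x_j$ on $u^\perp$ cannot increase $\Delta$. By (P2), the inner integral is therefore at least $q!\det\Sigma$, where $\Sigma=\int_{S_u}x^\perp(x^\perp)^Hf\,d\mu$ acts on $u^\perp$.

For a unit vector $v\perp u$, the variable $|v^Hx|^2$ is a unit exponential under $\mu(\cdot\,|S_u)$. Thus,

$$\frac{v^H\Sigma v}{\mu(S_u)}=\int_0^\infty\mathbb E\big[f\,\mathbf 1\{|v^Hx|^2>y\}\,\big|\,S_u\big]dy\ge\int_0^\epsilon(\epsilon-y)\,dy=\frac{\epsilon^2}2.$$

Since $\mu(S_u)\ge\tau/2$, we get $I\ge\nu(U)\,q!\,(\tau\epsilon^2/4)^q$. Comparing the two bounds on $I$ proves the lemma.

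### C. Proof of Theorem 2

We condition on all randomness other than the channels. The bounds below hold uniformly over this randomness.

*1) Two facts about silence:* Call a device *silent* if it has not reported. First, if device $k$ stays silent, the output equals that of the run in which all its timers are infinite. The latter output is independent of $h_k$.

Second, let $R_k$ be the set of values of $h_k$ for which device $k$ would report at least once, with the other channels held fixed. Since $R_k$ is independent of $h_k$, any protocol with at most $J+1$ reports satisfies

$$\sum_k\mathbb E[\mu(R_k)]=\sum_k\Pr(k\text{ reports})\le J+1. \tag{3}$$

*2) Part (a):* Append a round with timers $|\hat u^Hh_k|^2$, and let $X=X(\hat u)$. At least $K-J-1$ devices remain silent. Each would have reported, in this round or earlier, had its channel been in $S_{\hat u}(X)$. By (3),

$$(K-J-1)\,\mathbb E[1-e^{-X}]\le J+1.$$

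Since $1/X\ge1/(1-e^{-X})-1$, Jensen's inequality gives $\mathbb E[1/X]\ge(K-2J-2)/(J+1)$. This proves the second claim. It also proves the first when $K\ge4(J+1)$.

If $K<4(J+1)$, let $H=[h_1\cdots h_K]$. Then $KX\le\|H\|^2$. The standard bound on the norm of a Gaussian matrix gives $\Gamma\le\mathbb E\|H\|^2=O(K+A)=O(J)$.

*3) Parameters for part (b):* Fix $\epsilon\in(0,0.1)$. Set $x=J/q$, $\ell=\ln^2x$, and

$$s=\frac{q\ln x}{1-5\epsilon},\quad\tau=\frac sK,\quad\tau'=(1+2\epsilon)^2\tau,\quad\rho=\frac\tau\ell,\quad m_0=\frac{2(J+1)}{\epsilon K}.$$

Since $J\le K$, we have $\tau\to0$ and $K\to\infty$. Write $S_u=S_u(\tau)$. We will show that, uniformly over protocols,

$$\Pr(X(\hat u)\ge\tau')\le\epsilon+o(1). \tag{4}$$

This gives $\Gamma\le(1+2\epsilon)^2s/(1-\epsilon-o(1))$, and (b) follows on letting $\epsilon\to0$.

*4) Reduction to questions:* Quantize the finite timers into finitely many slots. For each channel realization, a fine enough quantization leaves all the winners unchanged. By bounded convergence, it suffices to prove (4) for slotted timers.

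Scan the (slot, device) pairs of each round in order. The protocol becomes a bounded sequence of adaptive questions "is $h_k\in B$?", each put to a silent device. A yes reveals $h_k$. At the end, we also ask the silent devices in turn whether $h_k\in S_{\hat u}(\tau')$, stopping at the first yes. There are at most $J+1$ yes answers.

After question $i$, let $f_{k,i}\equiv1$ if device $k$ has reported. Otherwise, let $f_{k,i}$ be the indicator of the union of the sets to which it answered no. By induction on $i$, the silent channels are independent given the history, and $h_k$ has the law $\mu$ conditioned on $\{f_{k,i}=0\}$.

Put $f_i=K^{-1}\sum_kf_{k,i}$. It is nondecreasing in $i$ and grows by at most $1/K$ per question. Let $f$ be its final value. The sets refused by a silent device lie in $R_k$, so (3) gives $\mathbb E\int f d\mu\le2(J+1)/K$. Therefore,

$$\Pr\Big(\int f\,d\mu>m_0\Big)\le\epsilon. \tag{5}$$

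*5) Marked beams:* Let $T_u$ be the first $i$ with $\int_{S_u}f_i\,d\mu\ge\epsilon\mu(S_u)$. Call $u$ *marked* if $T_u$ exists and $\int f_{T_u}d\mu\le m_0$. Applying Lemma 1 to the last $f_i$ with integral at most $m_0$ shows that the marked beams always have measure at most $(4m_0/\epsilon^2)^q$.

Let $S_u'=S_u\cap\{\|h\|^2\le A/\epsilon\}$ and $N_u=\#\{k:h_k\in S'_u\}$. Markov's inequality gives $\mu(S_u')\ge(1-\epsilon)\mu(S_u)$. At time $T_u$, the conditional probabilities that the silent channels lie in $S'_u$ add up to at least

$$K\int_{S'_u}(1-f_{T_u})\,d\mu\ge K\mu(S_u)\Big(1-2\epsilon-\frac1K\Big)\ge(1-3\epsilon)s$$

for large $x$. By conditional independence, the conditional mean of $\epsilon^{N_u}$ is at most $e^{-(1-\epsilon)(1-3\epsilon)s}\le e^{-(1-4\epsilon)s}$. Whether $u$ is marked is known at time $T_u$. By Fubini's theorem, $Q=\int\mathbf 1\{u\text{ marked}\}\,\epsilon^{N_u}d\nu(u)$ satisfies

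$$\mathbb E[Q]\le(4m_0/\epsilon^2)^q\,e^{-(1-4\epsilon)s}. \tag{6}$$

*6) A good output makes $Q$ large:* Let $\bar N$ be the average over $u\in\mathcal C(\hat u,\rho)$ of $\#\{k:h_k\in S'_u\setminus S_{\hat u}(\tau')\}$. By Step 1 and (P3), the devices that are silent when $\hat u$ is chosen contribute at most $se^{-4\epsilon^2\ell}$ to $\mathbb E[\bar N]$.

For the other devices, write $u=\sqrt{1-\|v\|^2}\,\hat u+v$, up to a phase. Here, $v$ is uniform on the ball of radius $\sqrt\rho$ in $\hat u^\perp$. For large $x$, the event $h_k\in S_u'\setminus S_{\hat u}(\tau')$ requires $|v^Hh_k|\ge\epsilon\sqrt\tau$ and $\|h_k\|^2\le A/\epsilon$. By (P1), this holds for a fraction at most $e^{-q\epsilon^3\ell/A}\le e^{-\epsilon^3\ell/2}$ of the cap. Thus,

$$\mathbb E[\bar N]\le se^{-4\epsilon^2\ell}+Je^{-\epsilon^3\ell/2}=o(q),\quad\text{so}\quad\Pr(\bar N>q)=o(1). \tag{7}$$

Let $\mathcal E$ be the event that $X(\hat u)\ge\tau'$, $\int fd\mu\le m_0$, and $\bar N\le q$. On $\mathcal E$, every appended question is answered no, so $f=1$ on $S_{\hat u}(\tau')$. By (P3), all of $\mathcal C(\hat u,\rho)$ is then marked for large $x$. Furthermore, $\bar N$ is the average of $N_u$ over this cap. Jensen's inequality gives $Q\ge\rho^q\epsilon^q$ on $\mathcal E$. From (6),

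$$\Pr(\mathcal E)\le\Big(\frac{4m_0}{\epsilon^3\rho}\Big)^qe^{-(1-4\epsilon)s}\le\Big(\frac{12\ln x}{\epsilon^4x^{\epsilon}}\Big)^q\to0.$$

Together with (5) and (7), this proves (4).

### D. Proof of Lemma 2

We analyze the procedure with an unlimited supply of fresh antennas.

*1) Independence:* Expose the channel of a device only once it is active, and only on the antennas opened so far. In case (ii), first expose everything used to form $b_0$.

The vector $v_i$ depends only on the past and on the channels of the weak devices. Hence, for an active device that is not weak, $v_i^Hh_k=\|v_i\|\xi_{k,i}$, where the $\xi_{k,i}$ are conditionally independent $\mathcal{CN}(0,1)$ variables. If $k$ is weak or $v_i=0$, let $\xi_{k,i}$ be an independent dummy variable with this law.

In case (i), a newly active channel is independent of everything exposed so far, so $a_k^2$ is conditionally a unit exponential. In case (ii), all the $a_k$ are fixed before any $\xi_{k,i}$ is exposed. In both cases, successive conditioning shows that $(\xi_{k,i})_{i\ge i_k}$ is an i.i.d. array that is independent of $(a_k)$. It also proves the last claim of the lemma.

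*2) Reports:* At most $n_0$ devices are weak on activation. Suppose that $k$ is weak at stage $i=i_k+j$ with $j\ge1$. It was not weak at stage $i-1$, since a repaired device sits at $r_{k,i-1}>r_{k,i}$. Therefore, $\kappa2^{-(i-1)}|\xi_{k,i-1}|$ is at least $|y_k|$ and exceeds $r_{k,i-1}-r_{k,i}$. Using $r_k\ge2^{-i_k}$, we get

$$|\xi_{k,i-1}|^2>t^2(9/4)^{j-1}\ge jt^2,\qquad\frac{|y_k|^2}{(\kappa2^{-i})^2}\le4|\xi_{k,i-1}|^2. \tag{8}$$

A device that is ever weak must also satisfy $a_k<r_k+D_k$, where $D_k=\kappa r_k\sum_{j\ge0}2^{-j}|\xi_{k,i_k+j}|$. By Minkowski's inequality, $(\mathbb E D_k^8)^{1/8}\le r_k$. Given $(a_k)$, this condition thus has probability at most $\min\{1,(2r_k/a_k)^8\}$.

Define

$$W_k'=\sum_{j\ge1}|\xi_{k,i_k+j-1}|^2\,\mathbf 1\{|\xi_{k,i_k+j-1}|^2>jt^2\},\qquad W_k=W_k'\,\mathbf 1\{a_k<r_k+D_k\},$$

and $W=\sum_kW_k$. By (8), there are at most $n_0+W$ reports. Since $t\ge2$,

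$$\mathbb E[e^{W'_k/2}]\le\prod_{j\ge1}(1+2e^{-jt^2/2})\le1+3e^{-t^2/2}.$$

The Cauchy–Schwarz inequality and $(y-1)^2\le y^2-1$ for $y\ge1$ now yield

$$\mathbb E\big[e^{W_k/4}-1\,\big|\,(a_k)\big]\le28\,e^{-t^2/4}\min\{1,r_k^4/a_k^4\}.$$

The $W_k$ are conditionally independent. Hence, Markov's inequality gives $\Pr(W>Z)\le e^{-z/4}$.

*3) Antennas:* Suppose that stage $i$ has $n\ge1$ weak devices, with correction vector $y$. Put $x_i=\|y\|^2/(\kappa2^{-i})^2$.

With $m\ge n$ antennas, the minimum-norm solution has squared norm $\|y\|^2/Y$, where $Y\sim\mathrm{Gamma}(m-n+1,1)$. Indeed, after rotating $y$ onto a coordinate axis, $Y$ is the squared distance of a Gaussian vector in $\mathbb C^m$ from the span of $n-1$ others.

Since $\Pr(Y<x_i)=\Pr(\mathrm{Poisson}(x_i)>m-n)$, the stage opens $n+P_i$ antennas, where $P_i$ is conditionally Poisson with mean $x_i$. The partial products of $\exp(P_i-(e-1)x_i)$ form a martingale. Hence, $\sum_iP_i\le2\sum_ix_i+z$ with probability at least $1-e^{-z}$.

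A report on activation contributes at most $r_k^24^{i_k}/\kappa^2$ to $\sum_ix_i$. This is less than $4/\kappa^2$ if $r_k<1$, and equals $r_k^2/\kappa^2$ otherwise. With (8), we get $\sum_ix_i\le(4n_0+n_1)/\kappa^2+4W$. Outside the two exceptional events, the number of antennas opened is therefore at most

$$n_0+W+\frac{8n_0+2n_1}{\kappa^2}+8W+z\le\frac{9(n_0+n_1)}{\kappa^2}+10Z.$$

### E. Proof of Theorem 3

First let $J\to\infty$ and $J/A\to0$, and fix $\epsilon\in(0,0.1)$. All estimates are uniform in $K$ and the loads.

In each of $m=\lceil\epsilon J\rceil$ rounds, device $k$ draws an exponential timer of rate $\lambda_k$. The winning timers are independent exponentials of rate $\Lambda$. Their average $\bar T$ satisfies $\mathbb E[1/\bar T]=\Lambda m/(m-1)$.

The server then runs staged repair with $b_0=e_1$, $r_k^2=(1-6\epsilon)J\bar T\lambda_k$, and a constant $t$ such that $336e^{-t^2/4}\le\epsilon$. It aborts if it runs out of antennas or needs more than $J-2$ reports in all.

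Each of the following statements fails with probability exponentially small in $J$:

- $\Lambda\bar T\le1+\epsilon$, so that $n_1\le\sum_kr_k^2\le(1-5\epsilon)J$.
- $n_0\le(1-4\epsilon)J$ and $\Pi\le3J$. This follows from (P4) because, given $\bar T$, we have $\Pr(a_k<r_k)\le r_k^2$ and $\mathbb E\min\{1,r_k^4/a_k^4\}\le2r_k^2$.
- The bounds of Lemma 2 hold with $z=\epsilon J$.

When all three hold, $Z\le2\epsilon J$. The protocol then uses at most $(1-\epsilon)J+1$ reports and $O_\epsilon(J)=o(A)$ antennas, so it does not abort. By (2) and (P5),

$$\mathbb E\Big[\frac1{\Lambda\theta^2}\Big]\le\frac{m/(m-1)}{(1-3\epsilon)(1-6\epsilon)J}+o(1/J).$$

Letting $\epsilon\to0$ proves the asymptotic claim.

In particular, there are constants $J_0$ and $C_0$ such that the gain is at least $J/2$ whenever $J\ge J_0$ and $A\ge C_0J$. For general $A$ and $J$, put $J'=\lfloor\min\{J,A/C_0\}\rfloor$. If $J'\ge J_0$, run the protocol with $J'$ reports. Otherwise, $\min\{J,A\}$ is bounded, and the fallback alone has gain at least $1/2$ by (P5).

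### F. Proof of Lemma 3

*1) A determinant bound:* Let $U$ be a subset of the sphere with $\nu(U)>0$. Let $\Sigma=\mathbb E[uu^H]$ for $u$ uniform on $U$. Its largest eigenvalue is at least $1/A$. Let $P$ be the product of its other $q$ eigenvalues.

By (P1), the projection of $u$ on the corresponding $q$ eigenvectors has density at most $q!/(\pi^q\nu(U))$. Its differential entropy is thus at least $\ln(\pi^q\nu(U)/q!)$. It is also at most the Gaussian value $\ln((\pi e)^qP)$. Hence, $\det\Sigma\ge\nu(U)/(A!\,e^q)$, and (P2) gives

$$\int_{U^A}|\det[u_1\cdots u_A]|^2\,d\nu^{\otimes A}\ge e^{-q}\nu(U)^{A+1}. \tag{9}$$

*2) One device:* Fix a set $V$ with $\nu(V)>0$. For $h\sim\mu$, let $U_h=\{u\in V:h\in S_u(\tau)\}$ and $p=\nu(U_h)/\nu(V)$. Then $\mathbb E[p]\le\tau$.

The density of $\mu$ is at most $\pi^{-A}$, so $\mu(\bigcap_{j=1}^AS_{u_j}(\tau))\le\tau^A/|\det[u_1\cdots u_A]|^2$. Apply (9) to $U_h$ and average over $h$. This yields $\mathbb E[p^{A+1}]\le e^q\tau^A/\nu(V)$. Consequently,

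$$\nu(V)\ge(D\tau)^q\ \Longrightarrow\ \Pr(p>\epsilon)\le\frac{\tau}{\epsilon^2}\Big(\frac{e}{\epsilon D}\Big)^q. \tag{10}$$

*3) All devices:* Let $V_0=\mathcal C(e_1,\rho)$ and $V_k=\{u\in V_{k-1}:h_k\notin S_u(\tau)\}$. Let $p_k$ be the fraction of $V_{k-1}$ removed, with $p_k=0$ if $V_{k-1}$ is null. By (P4) and (10), both of the following hold except with the probability stated in the lemma:

- $\sum_kp_k\le(1+\epsilon)s$.
- $p_k\le\epsilon$ whenever $\nu(V_{k-1})\ge(D\tau)^q$.

Since $1-p\ge e^{-p/(1-\epsilon)}$ for $p\le\epsilon$, induction on $k$ gives

$$\nu(V_k)\ge\rho^qe^{-(1+\epsilon)s/(1-\epsilon)}=(D\tau)^q.$$

Thus, $V_K$ is nonempty.

### G. Proof of Theorem 4

Fix $\epsilon\in(0,0.1)$, and let $x=J/q$ and $\ell=\ln^2x$. Put $q_1=q$ if $q\le x$, and $q_1=\lfloor(1-\epsilon)q\rfloor$ otherwise. Set

$$s=(1-4\epsilon)q_1\ln x,\qquad\tau=s/K,\qquad\tau_0=J/(4K),\qquad\rho=\tau_0/\ell.$$

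Note that $s\to\infty$ and $s/J\to0$. We construct a protocol with $J-2$ reports that either attains $X(\hat u)\ge(1-3\epsilon)\tau$ or aborts, the latter with probability $o(s^{-2})$. By (P5), its gain is at least $(1-3\epsilon-o(1))s$. Letting $\epsilon\to0$ then proves the theorem.

*1) Search:* All devices with $|e_1^Hh_k|^2<\tau_0$ report. The server aborts if there are more than $J/2$ of them, which has probability at most $e^{-J/12}$. Using only the first $q_1+1$ antennas, it picks $b_0\in\mathcal C(e_1,\rho)$ to maximize the least $|b_0^Hh_k|^2$ among the reporting devices.

Apply Lemma 3 to these antennas. For large $x$, we have $D\ge x^{2\epsilon}/(4\ell\ln x)\ge x^\epsilon$. Hence, every reporting device has $|b_0^Hh_k|^2\ge\tau$, except with probability at most

$$e^{-\epsilon^2s/3}+s\epsilon^{-2}e^{-\epsilon s/2}=o(s^{-2}).$$

*2) Silent devices:* Given the reports, the silent channels are independent and lie outside $S_{e_1}(\tau_0)$. Their density with respect to $\mu$ is at most $e^{\tau_0}\le2$. Let $a_k=|b_0^Hh_k|$. Using (P3) and $\tau/\tau_0\to0$, each silent device satisfies

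$$\Pr(a_k^2<\tau)\le2\tau e^{-\ell/2},\qquad\mathbb E\min\{1,\tau^2/a_k^4\}\le4\tau. \tag{11}$$

*3) The case $q\le x$:* One more round checks whether any device has $a_k^2<\tau$. The server aborts if so, and outputs $b_0$ otherwise. By (11), a silent device causes an abort with probability at most $2se^{-\ell/2}$. This is $o(s^{-2})$ because $s\le x\ln x$.

*4) The case $q>x$:* At least $\epsilon q$ antennas are fresh. The server runs staged repair from $b_0$ with $r_k^2=\tau$ and $t^2=8\ln x$. It aborts if its reports or antennas run out. Here, $n_1=0$ and $\kappa^{-2}=128\epsilon^{-2}\ln x$.

Suppose that Step 1 succeeds. By (11) and (P4), outside an event of probability $2e^{-\sqrt q}$,

$$n_0\le4se^{-\ell/2}+\sqrt q,\qquad\Pi\le J/2+8s+\sqrt q\le J.$$

Take $z=\sqrt q$ in Lemma 2. Then $Z\le112q/x+\sqrt q=o(q)$. Also, $n_0/\kappa^2=o(q)$ because $x<q$. The repair therefore needs only $o(q)$ reports and antennas, and (2) gives $X(\hat u)\ge(1-3\epsilon)\tau$. The added failure probability is $O(e^{-\sqrt q/4})$, which is $o(s^{-2})$ because $s\le q\ln q$.

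### H. Proof of Theorem 1

If $J/q\to\infty$, the limit follows from Theorems 2(b) and 4. If $J\to\infty$ and $J/q\to0$, then $J/K\to0$ and $q\ln(1+J/q)\sim J$. The limit then follows from Theorems 2(a) and 3.

The first limit holds along every admissible sequence. Hence, there is an absolute constant $x_0$ such that $\Gamma/(q\ln(1+J/q))\in[1/2,2]$ whenever $J/q\ge x_0$.

For $J/q<x_0$, the quantities $q\ln(1+J/q)$, $J$, and $\min\{J,A\}$ agree up to absolute constant factors. Theorems 2(a) and 3 then give the two bounds.

### I. Proof of Corollary 1

Condition on $w(n)$, and let $y=\|\nabla F(w(n))\|^2$. Apply Theorem 3 given the gradients, and use $\mathbb E\|g_k\|^2\le y+\Psi/m_b$. From (1),

$$\mathbb E\|d\|^2\le\frac{\sigma^2\,\mathbb E[\Lambda]}{2K^2P_{\max}\Gamma_1}\le\frac\chi K\Big(y+\frac\Psi{m_b}\Big).$$

The average gradient is unbiased and has second moment at most $y+\Psi/(Km_b)$. The noise $d$ has zero conditional mean. Smoothness therefore gives

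$$\mathbb E[F(w(n+1))]\le F(w(n))-\eta\Big(1-\frac{L\eta}2\Big(1+\frac\chi K\Big)\Big)y+\frac{L\eta^2\Psi}{2Km_b}(1+\chi).$$

The factor that multiplies $-y$ is at least $\eta/2$. Substituting $y\ge2\delta(F(w(n))-F^*)$ and averaging over $w(n)$ completes the proof.
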